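\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal M}
\newcommand{\Tan}{T_{x_\star}\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\xrightarrow{p}}

\title{A Short Proof of Bootstrap Validity for\\ Riemannian Optimization Problems}
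\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chang, Hu, Jiang and Qiao that the online multiplier bootstrap is consistent for averaged Riemannian stochastic approximation. Hardy's inequality linearizes the manifold average along each sample path, so that no moment bound for the average and no truncation of its entry time is needed. One unconditional martingale limit then gives the joint law of the estimator and any fixed number of replicates. The case of two replicates yields conditional consistency by an argument of Hoeffding. No hypothesis is added: the noise may be a martingale difference sequence under the Lindeberg condition, the weights may be signed and have only two moments, and the limiting covariance may be singular. The same proof covers the critical regime of oracle bias.
\end{abstract}

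\section{Introduction}\label{sec:intro}

Directions, subspaces and positive-definite matrices are often estimated from a data stream by stochastic approximation on a manifold \citep{Bonnabel2013}. Averaging the iterates gives an asymptotically Gaussian estimator \citep{PolyakJuditsky1992,TripuraneniEtAl2018}. Its covariance
\[
 V=H^{-1}Q(H^{-1})^\dagger
\]
depends on the derivative $H$ of the mean field and on the noise covariance $Q$; the dagger is the adjoint. \citet{ChangEtAl2026} showed that neither operator has to be estimated, because randomly reweighted runs of the algorithm reproduce the limit law conditionally on the data. This is their main result, Theorem~3.5.

Their proof rests on ten lemmas, and two obstacles account for most of its difficulty. The first is that the average is defined by a nonlinear recursion. Its linearization error is quadratic in the average itself, and is controlled only after a random index that need not be a stopping time. The second is that the hypotheses concern predictable moments of the noise, whereas conditioning on the data produces realized moments.

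We avoid both obstacles by changing the order of the argument. We take expectations only after the average has been linearized, and we condition on the data only after the limit law has been found. This gives three simplifications.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item One deterministic inequality bounds the accumulated averaging error by the sum of the squared iterates. It replaces the moment recursion for the average and the double truncation over its entry time and initial segment (their Lemmas C.18 and C.19).
\item We prove the joint limit for finitely many paths first and deduce the conditional limit from it. This removes the convergence of the realized covariance, the realized Lindeberg condition and the conditional Lindeberg--Feller theorem (their Lemmas C.26 and C.28).
\item One calculation treats the original and the weighted path. Their martingale remainders, including the fluctuation of the weighted bias, fall under the zero-variance case of the central limit theorem already in use. Lenglart's inequality is no longer needed anywhere.
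\end{enumerate}
We obtain Theorems 3.4--3.6 of \citet{ChangEtAl2026} in full. The proof has one lemma. Apart from textbook facts on weak convergence, it quotes only the scalar martingale central limit theorem, which the original proof also uses.

\subsection{Related work}\label{sec:related}

The multiplier construction is due to \citet{FangXuYang2018} in Euclidean space, and \citet{LamWang2026} showed that a fixed number of paths is enough for confidence intervals. The manifold theorems and their assumptions are those of \citet{ChangEtAl2026}, whose proof is the only earlier one known to us. We keep three of its elementary steps: the standard summation by parts, the change of base point, and a truncation of the weights. Each is written out below. Other recent approaches to inference for Riemannian stochastic gradients use batch means \citep{GuanJiangNa2026}, self-normalization \citep{ChangHuLiu2026} or confidence sequences \citep{ChangHuMostajeran2026}.

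The comparison of the manifold average with an average of tangent vectors goes back to \citet{TripuraneniEtAl2018}. They, like \citet{ChangEtAl2026}, first prove a mean-square rate for the average and then sum the errors. We use instead the discrete inequality of \citet{Hardy1920}, with the telescoping proof of \citet{Elliott1926}. Both are classical, although we have not seen them applied to this comparison.

Using two replicates to identify a conditional limit is an idea of \citet{Hoeffding1952}. General versions appear in \citet[Lemma~4.1]{DumbgenZerial2013} and, for the bootstrap, in \citet[Lemmas~2.2--2.3]{BucherKojadinovic2019}, who point out that the unconditional statement can be the easier one to verify. We follow that suggestion and include the few lines of their argument that we need.

Section~\ref{sec:method} recalls the algorithm, and Section~\ref{sec:theory} states the conditions and results. Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:radius} examines the smallness condition on the comparison ball.

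\section{Methodology}\label{sec:method}

\subsection{The iteration and its intrinsic average}

Let $\M$ be a connected finite-dimensional Riemannian manifold with retraction $R$, and let $x_\star\in\M$ be the target. We write $R_x^{-1}$ for the local inverse of $R_x$, and $\mathcal P_{x\to y}$ for parallel transport along the minimizing geodesic between nearby points. The step sizes are
\[
 \eta_k=\eta_0k^{-\alpha},\qquad \eta_0>0,\quad \alpha\in(1/2,1).
\]
At time $k$ a random input $D_k$ supplies a vector field $\Psi_k(\,\cdot\,;D_k)$. Starting from $x_0$ and with $\bar x_1=x_1$, the state and its average are updated by
\begin{equation}\label{eq:algorithm}
 x_k=R_{x_{k-1}}\{-\eta_k\Psi_k(x_{k-1};D_k)\},\qquad
 \bar x_k=R_{\bar x_{k-1}}\{k^{-1}R_{\bar x_{k-1}}^{-1}(x_k)\}.
\end{equation}
The state update may include a safeguard, such as a projection. It enters the theory only through Assumption~\ref{ass:recursion}.

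\subsection{Multiplier paths}

Given scalar weights $(W_k)$, a multiplier path $(x_k^\star,\bar x_k^\star)$ runs \eqref{eq:algorithm} from the same $x_0$ with the field $W_k\Psi_k(\,\cdot\,;D_k)$. Fix a normal neighborhood $U_\star$ of $x_\star$. The estimation error and its bootstrap counterpart are
\begin{equation}\label{eq:statistics}
 Z_n=\sqrt n\,R_{x_\star}^{-1}(\bar x_n),\qquad
 T_n^\star=\sqrt n\,\mathcal P_{\bar x_n\to x_\star}R_{\bar x_n}^{-1}(\bar x_n^\star).
\end{equation}
We set $T_n^\star=0$ if $\bar x_n\notin U_\star$ or the inverse retraction is undefined.

Independent copies $(W_k^{(j)})_{k\ge1}$ of the weight sequence, jointly independent of the inputs, give replicates $T_{n,j}^\star$. Each replicate is the same measurable function of the inputs and its own weights. The replicates are therefore i.i.d.\ given the inputs, and an expansion proved for one of them holds for each.

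\section{Theoretical Results}\label{sec:theory}

All vectors below lie in $\Tan$. Put $x(a)=R_{x_\star}(a)$, $u_k=R_{x_\star}^{-1}(x_k)$ and $v_k=R_{x_\star}^{-1}(\bar x_k)$, and define $u_k^\star,v_k^\star$ likewise. Let $\F_k$ be generated by $D_1,\ldots,D_k$, let $\F_\infty$ be generated by all inputs, and let $\G_k=\F_k\vee\sigma(W_1,\ldots,W_k)$. We write $\rightsquigarrow$ for weak convergence and $\dBL$ for the bounded-Lipschitz metric.

The symbols $\Prob$, $\E$ and $o_p$ refer to the joint law of inputs and weights, while $\Prob^\star$ and $\cL^\star$ are probability and law given $\F_\infty$. The variable $\Prob^\star(\norm{Y_n}>\eps)$ lies in $[0,1]$ and has mean $\Prob(\norm{Y_n}>\eps)$. Hence $Y_n=o_p(1)$ is equivalent to the statement ``$Y_n=o_{\Prob^\star}(1)$ in probability'' used by \citet{ChangEtAl2026}, and we write $o_p(1)$ throughout.

\subsection{Conditions}

The three assumptions and the three theorems carry the same numbers as in \citet{ChangEtAl2026}.

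\begin{assumption}[Noise and weights]\label{ass:noise}
The vectors $\xi_k$ are $(\F_k)$ martingale differences. For a nonrandom positive-semidefinite $Q$ and all $\eps>0$,
\begin{equation}\label{eq:noise}
 \frac1n\sum_{k=1}^n\E(\xi_k\otimes\xi_k\mid\F_{k-1})\pto Q,\qquad
 \frac1n\sum_{k=1}^n\E\bigl(\norm{\xi_k}^2\ind\{\norm{\xi_k}>\eps\sqrt n\}\mid\F_{k-1}\bigr)\pto0.
\end{equation}
The weights form an i.i.d.\ sequence with mean one and variance one, independent of $\F_\infty$.
\end{assumption}

\begin{assumption}[Coordinate recursions]\label{ass:recursion}
For an invertible nonrandom operator $H$ and all $k\ge1$,
\begin{align}
 u_k&=u_{k-1}-\eta_k(Hu_{k-1}+\xi_k+b_k+m_k+e_k),\label{eq:base}\\
 u_k^\star&=u_{k-1}^\star-\eta_k(Hu_{k-1}^\star+W_k\xi_k+W_kb_k+m_k^\star+e_k^\star).\label{eq:weighted}
\end{align}
The bias $b_k$ is $\F_{k-1}$-measurable. The terms $m_k$ and $m_k^\star$ are martingale differences for $(\F_k)$ and $(\G_k)$, respectively. The adapted errors $e_k,e_k^\star$ include any corrections made by the safeguard. These terms satisfy
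\begin{gather}
 \frac1{\sqrt n}\sum_{k=1}^nb_k\pto0,\label{eq:bias}\\
 \frac1{\sqrt n}\sum_{k=1}^ne_k\pto0,\qquad \frac1{\sqrt n}\sum_{k=1}^ne_k^\star\pto0,\label{eq:drift}\\
 \frac1n\sum_{k=1}^n\bigl\{\norm{b_k}^2+\E(\norm{m_k}^2\mid\F_{k-1})+\E(\norm{m_k^\star}^2\mid\G_{k-1})\bigr\}\pto0,\label{eq:small}
\end{gather}
and the states satisfy
\begin{equation}\label{eq:state}
 \sup_{k\ge1}\eta_k^{-1}\E\bigl(\norm{u_k}^2+\norm{u_k^\star}^2\bigr)<\infty.
\end{equation}
\end{assumption}

\begin{assumption}[Local geometry]\label{ass:geometry}
There are $C,r>0$ with $Cr<1/2$ such that, for $\norm a,\norm b<r$ and $t\in[0,1]$, the following expressions are defined and obey
\begin{align}
 \bigl\lVert R_{x_\star}^{-1}\bigl[R_{x(a)}\{tR_{x(a)}^{-1}(x(b))\}\bigr]-(1-t)a-tb\bigr\rVert
 &\le Ct(\norm a^2+\norm b^2),\label{eq:A}\\
 \bigl\lVert\mathcal P_{x(a)\to x_\star}R_{x(a)}^{-1}(x(b))-(b-a)\bigr\rVert
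 &\le C(\norm a+\norm b)\norm{b-a}.\label{eq:Gamma}
\end{align}
Almost surely, $u_k,v_k,u_k^\star,v_k^\star$ are finite for every $k$ and have norm less than $r$ for all large $k$. The index of entry may be random and may differ between paths.
\end{assumption}

\citet{ChangEtAl2026} phrase the condition on $r$ in words, asking that \eqref{eq:A} deliver the rate $O(k^{-\alpha})$ for the average. Their Lemmas C.18 and C.19 make this precise as $1-C'r>\alpha$, where $C'\ge C$ is an enlarged constant. That implies $Cr<1-\alpha<1/2$, so our condition is no stronger. Appendix~\ref{app:radius} shows that the most generous reading of their wording is covered as well.

\subsection{Validity of the multiplier paths}

\begin{theorem}[Linear expansions]\label{thm:linear}
Under Assumptions \ref{ass:noise}--\ref{ass:geometry},
\[
 \sqrt n\,v_n=-H^{-1}\frac1{\sqrt n}\sum_{k=1}^n\xi_k+o_p(1),\qquad
 \sqrt n\,v_n^\star=-H^{-1}\frac1{\sqrt n}\sum_{k=1}^nW_k\xi_k+o_p(1).
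\]
\end{theorem}

\begin{theorem}[Bootstrap consistency]\label{thm:main}
Under Assumptions \ref{ass:noise}--\ref{ass:geometry}, with $V=H^{-1}Q(H^{-1})^\dagger$,
\begin{gather}
 T_n^\star=-H^{-1}\frac1{\sqrt n}\sum_{k=1}^n(W_k-1)\xi_k+o_p(1),\label{eq:Tlinear}\\
 \dBL\{\cL^\star(T_n^\star),N(0,V)\}\pto0,\label{eq:BL}\\
 \dBL\{\cL^\star(T_n^\star),\cL(Z_n)\}\pto0.\label{eq:target}
\end{gather}
\end{theorem}

The idea behind the expansions is that $v_n$ is exactly the arithmetic mean of perturbed iterates $u_k+\delta_k$. By Hardy's inequality, taking running means at most doubles the $\ell^2$ norm. By \eqref{eq:A}, the average feeds back into $\delta_k$ with a coefficient that is eventually at most $Cr<1/2$. The feedback can thus be absorbed, and the finitely many earlier indices contribute only a constant.

\subsection{A fixed number of paths}

\begin{theorem}[Joint limit]\label{thm:fixed}
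Under Assumptions \ref{ass:noise}--\ref{ass:geometry}, for each $B\ge1$,
\[
 (Z_n,T_{n,1}^\star,\ldots,T_{n,B}^\star)\rightsquigarrow N(0,V)^{\otimes(B+1)}.
\]
\end{theorem}

This limit underlies the Student intervals and Hotelling regions of \citet{ChangEtAl2026}, who derive it from \eqref{eq:BL}. It can be proved directly because $1,W_k^{(1)}-1,\ldots,W_k^{(B)}-1$ are orthonormal in $L^2$. Multiplying $\xi_k$ by these variables produces orthogonal martingales with a common predictable covariance.

\subsection{Approximation bias at the boundary}

The proof keeps the accumulated bias explicit, so it also describes a bias that survives in the limit.

\begin{proposition}[Critical bias]\label{prop:bias}
Replace \eqref{eq:bias} by $n^{-1/2}\sum_{k=1}^nb_k\pto\beta$ for a nonrandom vector $\beta$, and keep the other assumptions. Then \eqref{eq:Tlinear} and \eqref{eq:BL} still hold, and Theorem~\ref{thm:fixed} holds with the first factor replaced by $N(-H^{-1}\beta,V)$.
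\end{proposition}

A bias with leading term $k^{-1/2}c$ has $\beta=2c$, which recovers Proposition 3.8(ii) of \citet{ChangEtAl2026}.

\section{Concluding Remarks}

Validity of the Riemannian multiplier bootstrap reduces to a deterministic estimate for perturbed running means and one martingale limit. The estimate involves no step sizes, filtration or rates. It shows that the intrinsic and coordinate averages agree to order $o_p(n^{-1/2})$ for any algorithm that meets Assumption~\ref{ass:geometry} and has $\sum_{k\le n}\norm{u_k}^2=o_p(\sqrt n)$. Checking the assumptions in a particular model is a separate task, for which we refer to \citet{ChangEtAl2026}.

\section*{AI use statement}
This paper, including its proofs, was written by an AI system. It has not been refereed or formally verified.

\appendix
\section{Proofs}\label{app:proofs}

We use the martingale central limit theorem in the following form \citep[Corollary~3.1]{HallHeyde1980}.

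\begin{quote}
Let $(X_k)$ be real and adapted to $(\cH_k)$, with $\E(X_k^2\mid\cH_{k-1})<\infty$ and $\E(X_k\mid\cH_{k-1})=0$. Suppose that, for a constant $\sigma^2\ge0$ and all $\eps>0$,
\[
 \frac1n\sum_{k=1}^n\E(X_k^2\mid\cH_{k-1})\pto\sigma^2,\qquad
 \frac1n\sum_{k=1}^n\E(X_k^2\ind\{|X_k|>\eps\sqrt n\}\mid\cH_{k-1})\pto0.
\]
Then $n^{-1/2}\sum_{k=1}^nX_k\rightsquigarrow N(0,\sigma^2)$.
\end{quote}

The cited version is for square-integrable arrays. To reduce to it, multiply $X_k$ by the predictable indicator of $\sum_{i\le k}\E(X_i^2\mid\cH_{i-1})\le(\sigma^2+1)n$. With probability tending to one, all these indicators for $k\le n$ equal one. Note also that when $\sigma^2=0$ the first condition implies the second, and the conclusion is $\sum_{k\le n}X_k=o_p(\sqrt n)$.

\subsection{The Averaging Lemma}

\begin{lemma}[Perturbed running means]\label{lem:average}
Let $(u_k)_{k\ge1}$ and $(v_k)_{k\ge1}$ be nonrandom sequences in a real inner product space, with $(u_k)$ bounded and $C\limsup_k\norm{v_k}<1/2$ for some $C>0$. Put $v_0=0$ and $\delta_k=kv_k-(k-1)v_{k-1}-u_k$, and suppose that
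\begin{equation}\label{eq:delta}
 \norm{\delta_k}\le C(\norm{v_{k-1}}^2+\norm{u_k}^2)\qquad\text{for all large }k.
\end{equation}
Then there is $K<\infty$ such that, for every $n$,
\begin{equation}\label{eq:average}
 \Bigl\lVert nv_n-\sum_{k=1}^nu_k\Bigr\rVert\le K\Bigl(1+\sum_{k=1}^n\norm{u_k}^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
For a sequence $a$, write $|a|_n=(\sum_{k=1}^n\norm{a_k}^2)^{1/2}$. Since $2\ip{v_{k-1}}{v_k}\le\norm{v_{k-1}}^2+\norm{v_k}^2$,
\[
 2\ip{u_k+\delta_k}{v_k}\ge\norm{v_k}^2+\bigl\{k\norm{v_k}^2-(k-1)\norm{v_{k-1}}^2\bigr\}.
\]
Summing over $k\le n$ and applying Cauchy--Schwarz gives Hardy's inequality, $|v|_n\le2|u+\delta|_n$.

Choose $\theta<1/2$, $L<\infty$ and $k_0$ such that \eqref{eq:delta}, $C\norm{v_{k-1}}\le\theta$ and $C\norm{u_k}\le L$ hold for $k>k_0$. Put $K_0=\sum_{k\le k_0}\norm{\delta_k}$. For $k>k_0$ we have $\norm{\delta_k}\le\theta\norm{v_{k-1}}+L\norm{u_k}$, so $|\delta|_n\le K_0+\theta|v|_n+L|u|_n$. Inserting this into Hardy's inequality yields
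\[
 (1-2\theta)|v|_n\le2K_0+2(1+L)|u|_n.
\]
This proves \eqref{eq:average}, because
\begin{equation}\label{eq:telescope}
 \Bigl\lVert nv_n-\sum_{k=1}^nu_k\Bigr\rVert=\Bigl\lVert\sum_{k=1}^n\delta_k\Bigr\rVert\le K_0+C(|v|_n^2+|u|_n^2).
\end{equation}
\end{proof}

\subsection{Proof of the Linear Expansions}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We treat the weighted path. For the original path, remove the stars, put $W_k=1$, and read $\F_k$ for $\G_k$.

Taking $(a,b,t)=(v_{k-1}^\star,u_k^\star,1/k)$ in \eqref{eq:A} and multiplying by $k$ gives \eqref{eq:delta}. By Assumption~\ref{ass:geometry}, Lemma~\ref{lem:average} thus applies to almost every realization of $(u^\star,v^\star)$. The least admissible $K$ is an almost surely finite random variable, hence $O_p(1)$. Since $\E\sum_{k\le n}\norm{u_k^\star}^2=O(n^{1-\alpha})$ by \eqref{eq:state},
\begin{equation}\label{eq:step1}
 nv_n^\star=\sum_{k=1}^nu_k^\star+O_p(n^{1-\alpha}).
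\end{equation}

Next write \eqref{eq:weighted} as $Hu_{k-1}^\star+\zeta_k=(u_{k-1}^\star-u_k^\star)/\eta_k$, where
\[
 \zeta_k=W_k\xi_k+b_k+\{(W_k-1)b_k+m_k^\star\}+e_k^\star.
\]
Summation by parts gives
\begin{equation}\label{eq:step2}
 H\sum_{k=1}^nu_k^\star+\sum_{k=1}^n\zeta_k
 =H(u_n^\star-u_0^\star)+\frac{u_0^\star}{\eta_1}-\frac{u_n^\star}{\eta_n}
 +\sum_{k=1}^{n-1}\Bigl(\frac1{\eta_{k+1}}-\frac1{\eta_k}\Bigr)u_k^\star
 =O_p(n^{\alpha/2}),
\end{equation}
because $\E\norm{u_k^\star}=O(k^{-\alpha/2})$ and $\eta_{k+1}^{-1}-\eta_k^{-1}=O(k^{\alpha-1})$. As $1/2<\alpha<1$, the errors in \eqref{eq:step1} and \eqref{eq:step2} are both $o_p(\sqrt n)$.

The term in braces in $\zeta_k$ is $\G_k$-measurable. Given $\G_{k-1}$, it has mean zero and second moment at most $2\norm{b_k}^2+2\E(\norm{m_k^\star}^2\mid\G_{k-1})$. By \eqref{eq:small} and the zero-variance case of the central limit theorem, applied to each coordinate, its sum over $k\le n$ is $o_p(\sqrt n)$. So is the sum of the $e_k^\star$, by \eqref{eq:drift}. Therefore
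\begin{equation}\label{eq:master}
 \sqrt n\,v_n^\star=-H^{-1}\frac1{\sqrt n}\sum_{k=1}^n(W_k\xi_k+b_k)+o_p(1).
\end{equation}
Condition \eqref{eq:bias}, which has not been used so far, removes $b_k$.
\end{proof}

\subsection{Proofs of the Joint and Conditional Limits}

\begin{proof}[Proof of Theorem~\ref{thm:fixed} and of \eqref{eq:Tlinear}]
Put $S_{n,0}=n^{-1/2}\sum_{k\le n}\xi_k$ and $S_{n,j}=n^{-1/2}\sum_{k\le n}(W_k^{(j)}-1)\xi_k$ for $1\le j\le B$. We first show that
\begin{equation}\label{eq:sums}
 (S_{n,0},\ldots,S_{n,B})\rightsquigarrow N(0,Q)^{\otimes(B+1)}.
\end{equation}
Fix vectors $a_0,\ldots,a_B$. Then $\sum_j\ip{a_j}{S_{n,j}}=n^{-1/2}\sum_{k\le n}X_k$, where
\[
 X_k=\ip{h_k}{\xi_k},\qquad h_k=a_0+\sum_{j=1}^B(W_k^{(j)}-1)a_j.
\]
Let $\cH_k$ be generated by $\F_k$ and the weights of all $B$ paths up to time $k$. The weights are independent over time and independent of $\F_\infty$. Hence the expectation of a function of $(h_k,\xi_k)$ given $\cH_{k-1}$ is found by integrating out $h_k$ and then conditioning on $\F_{k-1}$. For each fixed $z$, we have $\E\ip{h_k}{z}=\ip{a_0}{z}$ and $\E\ip{h_k}{z}^2=\sum_{j=0}^B\ip{a_j}{z}^2$. It follows that $\E(X_k\mid\cH_{k-1})=0$ and, by \eqref{eq:noise},
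\[
 \frac1n\sum_{k=1}^n\E(X_k^2\mid\cH_{k-1})\pto\sum_{j=0}^B\ip{a_j}{Qa_j}.
\]
For any $M>0$,
\[
 X_k^2\ind\{|X_k|>\eps\sqrt n\}\le\norm{h_k}^2\norm{\xi_k}^2
 \bigl(\ind\{\norm{h_k}>M\}+\ind\{\norm{\xi_k}>\eps\sqrt n/M\}\bigr).
\]
By \eqref{eq:noise}, the Lindeberg average is therefore at most $\E(\norm{h_1}^2\ind\{\norm{h_1}>M\})\operatorname{tr}Q+o_p(1)$. The first term tends to zero as $M\to\infty$. The central limit theorem and the Cram\'er--Wold device now give \eqref{eq:sums}.

By Theorem~\ref{thm:linear} and \eqref{eq:sums}, both $v_n$ and $v_n^\star$ are $O_p(n^{-1/2})$. With probability tending to one, their norms are less than $r$ and $\bar x_n\in U_\star$. On this event $T_n^\star$ is given by \eqref{eq:statistics}, and \eqref{eq:Gamma} yields
\[
 \norm{T_n^\star-\sqrt n(v_n^\star-v_n)}\le C\sqrt n\,(\norm{v_n}+\norm{v_n^\star})^2=O_p(n^{-1/2}).
\]
Subtracting the two expansions in Theorem~\ref{thm:linear} proves \eqref{eq:Tlinear}. Thus $Z_n=-H^{-1}S_{n,0}+o_p(1)$ and $T_{n,j}^\star=-H^{-1}S_{n,j}+o_p(1)$ for each $j$. Theorem~\ref{thm:fixed} follows from \eqref{eq:sums} and Slutsky's lemma.
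\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove \eqref{eq:BL} and \eqref{eq:target}. Put $\mu_n=\cL^\star(T_n^\star)$ and $\gamma=N(0,V)$, and write $\mu f=\int f\,d\mu$. Let $f$ be bounded and continuous. Since the replicates are conditionally i.i.d., Theorem~\ref{thm:fixed} with $B=2$ gives
\[
 \E(\mu_nf-\gamma f)^2=\E\bigl[\{f(T_{n,1}^\star)-\gamma f\}\{f(T_{n,2}^\star)-\gamma f\}\bigr]\longrightarrow0.
\]
Choose a sequence $(f_i)$ that is dense in the unit ball of the space of continuous functions vanishing at infinity, with the supremum norm. By dominated convergence, $\rho_n=\sum_i2^{-i}|\mu_nf_i-\gamma f_i|$ has mean tending to zero. Every subsequence therefore has a further subsequence along which $\rho_n\to0$ almost surely. Along it, $\mu_n$ converges to the probability measure $\gamma$ vaguely, hence weakly, hence in $\dBL$ \citep[Theorem~11.3.3]{Dudley2002}. This proves \eqref{eq:BL}. Since $Z_n\rightsquigarrow\gamma$ by Theorem~\ref{thm:fixed}, the triangle inequality gives \eqref{eq:target}.
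\end{proof}

\subsection{Proof of the Bias Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Equation \eqref{eq:master} and its unweighted version do not use \eqref{eq:bias}. They show that both expansions in Theorem~\ref{thm:linear} gain the same term $-H^{-1}\beta$. Both averages remain $O_p(n^{-1/2})$, and the new term cancels in $v_n^\star-v_n$. The proofs of \eqref{eq:Tlinear}, Theorem~\ref{thm:fixed} and \eqref{eq:BL} then apply as written, except that $Z_n=-H^{-1}(S_{n,0}+\beta)+o_p(1)$.
\end{proof}

\section{The Radius of the Comparison Ball}\label{app:radius}

The proofs above do not depend on this appendix. It shows that the theorems hold for every radius at which \eqref{eq:A} could yield a rate for the average.

\paragraph{The condition $Cr<1$ suffices.}
For either path and all large $k$, \eqref{eq:A} gives
\[
 \norm{v_k}\le\norm{v_{k-1}}-\frac{1-Cr}{k}\norm{v_{k-1}}+\frac2k\norm{u_k}.
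\]
By \eqref{eq:state}, $\sum_k\norm{u_k}/k$ has finite mean and so is finite almost surely. The nonnegative sequence $\norm{v_k}+2\sum_{i>k}\norm{u_i}/i$ then eventually decreases by at least $(1-Cr)\norm{v_{k-1}}/k$ at step $k$. Thus $\norm{v_k}$ converges and $\sum_k\norm{v_{k-1}}/k<\infty$, which forces $v_k\to0$. Lemma~\ref{lem:average} therefore applies, and this was the only use of $Cr<1/2$.

\paragraph{For $Cr\ge1$ the bound yields no rate.}
For $k\ge4$, the real numbers $v_k=(1-1/k)/C$ and $u_k=2/\{C(k-1)\}$ lie in $(-r,r)$. They satisfy \eqref{eq:delta}, since for $k\ge5$
\[
 0\le\delta_k=\frac1C\Bigl(1-\frac2{k-1}\Bigr)\le Cv_{k-1}^2.
\]
Here $u_k^2=O(k^{-2})$, yet $v_k\to1/C$. Finally, if the rate $\E\norm{v_k}^2=O(k^{-\alpha})$ is assumed outright for both paths, no condition on $Cr$ is needed. Inequality \eqref{eq:telescope} uses only \eqref{eq:delta}, and it then gives \eqref{eq:step1} directly.

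\end{document}
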